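# How a nearly orthogonal readout and one spare neuron remove the spurious minima in weakly regularized continuous-depth linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Without regularization, every critical point of the mean-squared loss of a continuous-depth linear network is a global minimum. Taghvaei, Kim and Mehta observed that arbitrarily small weight decay destroys this property. This paper gives conditions under which all non-global local minima disappear again.

The network has $d$ inputs, $m$ outputs, width $n>d+m$, and fixed orthonormal input and readout maps whose overlap is at most a small absolute constant. For every smooth loss, each local minimum is then the unique least-norm network that computes its end-to-end matrix. For the mean-squared loss there is exactly one local minimum, provided the weight decay is below a threshold. This threshold is proportional to the least eigenvalue of the input second moment, is independent of the dimensions, and depends only logarithmically on the target. Gradient flow converges to this minimum almost surely from a non-degenerate Gaussian initialization.

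A random readout has the required overlap with high probability once $n$ is a large constant multiple of $d+m$. At zero overlap, the least-norm network and the sharp threshold are found explicitly. Width alone is not enough: if the readout equals the input map, non-global local minima occur at every width.

## 1 Introduction

Linear networks are the standard test of whether local search can solve a non-convex training problem. For the unregularized mean-squared loss, every local minimum is global [2, 15]. For residual networks, so is every critical point near the identity [13].

Taghvaei, Kim and Mehta [22] passed to continuous depth, where all critical points are global minima, and asked whether this survives weight decay. They reduced the critical points to a matrix equation and analyzed it for normal targets and white inputs. By numerical continuation they found non-global critical points at arbitrarily small weight decay. The question studied here is whether a modest change of architecture restores global optimality of the local minima, for all targets and correlated inputs.

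**Problem:** An input $x\in\mathbb R^d$ has second moment $\Sigma\succ0$. The output is $Z=Rx+\xi\in\mathbb R^m$, where the noise $\xi$ is independent of $x$ and has zero mean. No assumption is made on $R$. Up to a constant, the mean-squared loss of a matrix $F$ is
$$\ell(F)=\tfrac12\operatorname{tr}\big((F-R)\Sigma(F-R)^\top\big).\tag{1}$$
Some of the results allow any $C^2$ function $\ell$.

**Solution architecture:** The input is written into $\mathbb R^n$ by a matrix $U\in\mathbb R^{n\times d}$, and the output is read by a matrix $V\in\mathbb R^{n\times m}$. Both are fixed and have orthonormal columns. The weights $A\in L^2([0,T];M_n(\mathbb R))$ determine the end-to-end matrix $F$ through
$$\dot X_t=A_tX_t,\qquad X_0=U,\qquad F=V^\top X_T.\tag{2}$$
With $\|\cdot\|$ the Frobenius norm and $\lambda>0$, the objective is
$$\mathsf J[A]=\frac\lambda2\int_0^T\|A_t\|^2\,dt+\ell(F).\tag{3}$$
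The *overlap* is the spectral norm $\varepsilon:=\|V^\top U\|_2$. The model of [22] is the case $U=V=I$, where $\varepsilon=1$. Rescaling time replaces $(\lambda,T)$ by $(\lambda/T,1)$, so $T=1$ from now on.

For feedforward linear networks of depth at least three, weight decay makes the origin a local minimum at every width [24]. For white inputs, the critical points of such networks are classified in [7], and uniqueness of the end-to-end minimizer is studied in [14].

Residual networks with fixed random input and output maps are trained in [25], without weight decay and from zero initialization. Other unregularized convergence results need a small initial loss or a suitably scaled embedding [3], or an a priori bound along the trajectory [23]. Extra coordinates appear in [9], and disjoint input and output coordinates in [3]. The least-norm linear residual network is computed in [5] for the case where the embeddings are also trained and penalized. That result concerns the global minimum.

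The critical points of (3) are geodesics of an invariant metric on the general linear group. Their form is known [1, 18], but deciding which ones are shortest is the difficult part; see the open problems in [18].

The main contribution is Theorem 1, which shows that small overlap and one spare dimension leave a single local minimum when $\lambda$ is small. A second variation in the spare dimension limits how far a local minimum can rotate its input (Proposition 2). A comparison inequality then shows that such a network is globally optimal (Proposition 3). Theorem 2 solves the case $\varepsilon=0$ and gives the sharp threshold for $\lambda$. Theorem 3 treats gradient flow. Two examples show that neither hypothesis on the architecture can be dropped.

## 2 Hamilton's formulation and the second variation

For $N\in\mathbb R^{m\times d}$, define the co-state by
$$\dot Y_t=-A_t^\top Y_t,\qquad Y_1=VN.$$
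With the choice $N=-\nabla\ell(F)/\lambda$, backpropagation gives $\nabla\mathsf J[A]_t=\lambda(A_t-Y_tX_t^\top)$, as in [22].

**Definition 1.** The weights $A$ are an *extremal* with multiplier $N$ if $A_t=Y_tX_t^\top$. An extremal is *stable* if
$$\int_0^1|\dot z_t+A_t^\top z_t|^2\,dt\ \ge\ \int_0^1|A_tz_t|^2\,dt\tag{4}$$
for every Lipschitz $z:[0,1]\to\mathbb R^n$ with $U^\top z_0=0$.

A *second-order critical point* is a critical point of $\mathsf J$ with positive semidefinite Hessian. Every local minimum is one. A *least-norm network* for $F$ minimizes $\|A\|_{L^2}$ among all weights with end-to-end matrix $F$.

The formulas (5) below are those of [22], adapted to (2). Formula (7) is the additional structure that comes from separating the input from the readout.

**Proposition 1.** Let $A$ be an extremal, and put
$$C=A_0,\qquad W=C-C^\top,\qquad B=U^\top C^\top U,\qquad L=Ne^{B^\top}.$$
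Then
$$A_t=e^{tW}Ce^{-tW},\qquad X_t=e^{tW}Ue^{tB},\tag{5}$$
$$e^WC=VLU^\top,\qquad L^\top F=Be^B.\tag{6}$$
If $\varepsilon<1$, there are a symmetric matrix $S$ and a matrix $\Theta\in\mathbb R^{m\times d}$ such that
$$C=USU^\top+V\Theta U^\top.\tag{7}$$

By (7), an extremal never uses a direction orthogonal to the columns of $U$ and $V$. Testing optimality in an unused direction is an idea from low-rank optimization [6, 12]. Here it gives the following bounds, none of which depends on the loss.

**Proposition 2.** Suppose that either $\varepsilon<1$ and $n>d+m$, or $n>\operatorname{rank}[U\ V]+\min(d,m)$. Then every second-order critical point, and every least-norm network, is a stable extremal. Every stable extremal satisfies:

(i) $C+C^\top\succeq-2I$, and $|X_tx|\ge e^{-t}|x|$ for all $x$;

(ii) $\|N\|_2\le e$;

(iii) $\|\Theta\|_2\le\dfrac{\pi}{2(1-\varepsilon)}$, if $\varepsilon<1$.

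The proofs appear in Appendices A.1 and A.2.

## 3 Critical points

**Assumption (P):** $n>d+m$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,1)$ is the absolute constant fixed in Lemma 1 of the Appendix.

**Theorem 1.** There is an absolute constant $c_0>0$ such that the following hold under (P).

(i) Every $F\in\mathbb R^{m\times d}$ has exactly one least-norm network $A^F$. For every $C^2$ loss and every $\lambda>0$, each second-order critical point of $\mathsf J$ is of the form $A^F$.

(ii) Let $\ell$ be the mean-squared loss (1), and let
$$0<\lambda\le\frac{c_0\,\lambda_{\min}(\Sigma)}{\log^2(e+\|R\|_2)}.\tag{8}$$
Then $\mathsf J$ has exactly one second-order critical point, and it is the global minimizer.

Under (8), every other critical point therefore has a direction of negative curvature. The theorem rests on the next inequality.

**Proposition 3.** There is an absolute constant $c_1$ with the following property. Assume (P), and let $A\ne A'$ be stable extremals with end-to-end matrices $F,F'$. Let $N$ be the multiplier of $A$. Then
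$$\tfrac12\|A'\|_{L^2}^2-\tfrac12\|A\|_{L^2}^2\ >\ \langle N,F'-F\rangle-c_1\log^2(e+\|F\|_2)\,\|F'-F\|^2.\tag{9}$$

*Proof.* (Sketch) The state of $A'$ is factored into a unitary path and a triangular path, in a Schur basis of $B$. The cost then splits into a rotation cost, a sum of scalar costs, and a square. The rotation cost is bounded below using the convexity of $\arccos^2$ and Proposition 2(iii). The complete proof appears in Appendices A.3 and A.4. ∎

*Proof of Theorem 1.* Every $F$ is realized by some weights. Indeed, the path $X_t=U+tV(F-V^\top U)$ has full column rank because $(I-VV^\top)U$ does. One can take $A_t=\dot X_tX_t^+$, where $X^+$ is the pseudoinverse.

The map $A\mapsto F$ is weakly sequentially continuous, by Gronwall's inequality and the Arzelà–Ascoli theorem. Hence least-norm networks exist, and $\mathsf J$ has a global minimizer for the loss (1).

(i) If two different stable extremals had the same $F$, then (9) would make each norm larger than the other. So there is at most one, and Proposition 2 gives both claims.

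(ii) Let $A$ be a second-order critical point and $A'$ a global minimizer. Both are stable extremals. Take $c_0\le1/e$. Since $F=R-\lambda N\Sigma^{-1}$, Proposition 2(ii) gives $\|F\|_2\le\|R\|_2+1$. Therefore $\log(e+\|F\|_2)\le2\log(e+\|R\|_2)$. Also
$$\ell(F')-\ell(F)\ge-\lambda\langle N,F'-F\rangle+\tfrac12\lambda_{\min}(\Sigma)\|F'-F\|^2.$$
If $A\neq A'$, adding $\lambda$ times (9) gives
$$\mathsf J[A']-\mathsf J[A]>(\tfrac12-4c_0c_1)\,\lambda_{\min}(\Sigma)\|F'-F\|^2.$$
For $c_0\le1/(8c_1)$, this contradicts the minimality of $A'$. ∎

**Corollary 1.** Fix $U$, and let $V$ be a uniformly random orthonormal frame. If $n\ge32(d+m)/\varepsilon_0^2$, then (P) holds with probability at least $1-2e^{-\varepsilon_0^2n/32}$. On this event, Theorem 1 applies to all $R$ and $\Sigma$ simultaneously.

*Proof.* Write $V=G(G^\top G)^{-1/2}$ with $G$ a standard Gaussian matrix. By the singular value bounds of [8, Theorem II.13], with probability at least $1-2e^{-t^2/2}$,
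$$\|U^\top G\|_2\le\sqrt d+\sqrt m+t,\qquad \sigma_{\min}(G)\ge\sqrt n-\sqrt m-t.$$
For $t=\varepsilon_0\sqrt n/4$, the ratio of these two bounds is at most $\varepsilon_0$. ∎

At zero overlap the problem can be solved explicitly. For $|\theta|<\pi/2$, put
$$r(\theta)=e^{\theta\tan\theta}\sin\theta,\qquad \rho(r(\theta))=\frac{\theta^2}{2\cos^2\theta}.$$
The function $r$ is an increasing bijection onto $\mathbb R$, so this defines an even function $\rho$. Let
$$\frac1{\lambda_*}=\max_{0\le\theta<\pi/2}\ e^{-2\theta\tan\theta}\,\frac{\theta^2\sec^2\theta-1}{1+\theta\tan\theta}.$$
Numerically, $\lambda_*\approx18.8$.

**Theorem 2.** Suppose $V^\top U=0$ and $n>d+m$.

(i) Write a singular value decomposition as $F=\sum_jr(\theta_j)v_ju_j^\top$. Put $p_j=Uu_j$ and $q_j=Vv_j$. Then
$$A^F_t=\sum_j\frac{\theta_j}{\cos\theta_j}\Big(\sin((1-t)\theta_j)\,p_j+\cos((1-t)\theta_j)\,q_j\Big)\Big(\cos(t\theta_j)\,p_j+\sin(t\theta_j)\,q_j\Big)^{\!\top},$$
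and $\frac12\|A^F\|_{L^2}^2=\Phi(F):=\sum_j\rho(\sigma_j(F))$.

(ii) For the loss (1) and $0<\lambda<\lambda_*\lambda_{\min}(\Sigma)$, every target $R$ has exactly one second-order critical point, which is the global minimizer.

(iii) For $\lambda>\lambda_*\lambda_{\min}(\Sigma)$, some target $R$ has at least two global minimizers.

*Proof.* (Sketch) Equations (6) and (7) force $S$ to be a function of $\Theta^\top\Theta$, so each extremal splits into planar motions. The threshold is the value at which $\ell+\lambda\Phi$ ceases to be convex. The details appear in Appendix A.5. ∎

**Theorem 3.** Let $\ell$ be the loss (1), and assume the hypotheses of Theorem 1(ii) or of Theorem 2(ii). Draw $A(0)$ from any Gaussian measure on $L^2([0,1];M_n(\mathbb R))$ with full support. Then the gradient flow $dA/d\tau=-\nabla\mathsf J[A]$ converges in $L^2$ to the global minimizer almost surely.

The proof appears in Appendix A.6.

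**Remark 1.** A singular $\Sigma\neq0$, such as the empirical second moment of fewer than $d$ samples, is also covered. Restricting $U$ and $R$ to the range of $\Sigma$ leaves $\mathsf J$ unchanged and does not increase the overlap. Then $\lambda_{\min}(\Sigma)$ is replaced by the least positive eigenvalue.

**Example 1 (No spare dimension).** Let $d=m=1$ and $n=2$, with $U,V$ the two coordinate vectors. Take $R=0$ and $\Sigma=1$. Write $X_1=e^a(\cos\theta,\sin\theta)^\top$, where $\theta$ is the total angle turned. The pair $(a,\theta)$ depends continuously on $A$. Since $\|A_t\|\ge|\dot X_t|/|X_t|$,
$$\mathsf J[A]\ge\tfrac12e^{2a}\sin^2\theta+\tfrac\lambda2(a^2+\theta^2),$$
and equality is attained for each $(a,\theta)$.

For small $\lambda$, the right side is larger on the boundary of the rectangle $|a|\le1$, $|\theta-\pi|\le0.1$ than at its center. It therefore has a local minimum inside, which gives a local minimum of $\mathsf J$. Its cost is positive, whereas $\mathsf J[0]=0$.

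**Example 2 (Tied readout).** Let $d=m=2$, $U=V$ and $\Sigma=I$, with any width $n\ge2$. Define $A$ by (5), with
$$B=\begin{bmatrix}25&6\\0&25\end{bmatrix},\qquad C=UB^\top U^\top.$$
Let $F$ be its end-to-end matrix, and take $R=F+\lambda F^{-\top}B^\top$. For all sufficiently small $\lambda>0$, the weights $A$ are a strict local minimum that is not global. The target has non-real eigenvalues, so it satisfies Property P1 of [22]. These claims are verified in Appendix A.7.

**Remark 2.** With a tied readout, width still controls the fit. If $U=V$ and $n>2d$, Proposition 2(ii) gives $\|(F-R)\Sigma\|_2\le e\lambda$ at every local minimum. What fails in Example 2 is minimality of the norm of the weights.

## 4 Conclusion

The spurious minima created by weak regularization depend on where the network reads its output. With a tied readout, they persist at every width. With a nearly orthogonal readout and one spare dimension, there is a single local minimum, and gradient flow finds it almost surely.

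The results are for continuous depth and fixed $U,V$, and no convergence rate is proved. The constants $\varepsilon_0$ and $c_0$ produced by the proof are very small. It remains open what the largest admissible overlap is, and whether the logarithm in (8) is needed when $\varepsilon>0$.

## A Appendix

**Notation:** For complex matrices, $\langle P,Q\rangle=\operatorname{Re}\operatorname{tr}(P^*Q)$. The projection onto the input subspace is $\Pi=UU^\top$.

### A.1 Proof of Proposition 1

Differentiating $A_t=Y_tX_t^\top$ gives $\dot A=AA^\top-A^\top A$. The right side is symmetric, so $A_t-A_t^\top=W$ is constant and $\dot A=WA-AW$. This gives the formula for $A_t$. The transition matrix is $\phi_t=e^{tW}e^{tC^\top}$, as is checked by differentiation. Since $C=Y_0U^\top$, one has $C^\top U=UB$, which gives the formula for $X_t$.

The identity $A_1=VNX_1^\top$ now reads $e^WC=VLU^\top$. Hence
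$$L^\top F=(VL)^\top X_1=(e^WCU)^\top e^WUe^B=Be^B.$$

If $\varepsilon<1$, the ranges of $U$ and $V$ intersect trivially. Evaluating $W$ at both ends gives
$$W=Y_0U^\top-UY_0^\top=VNX_1^\top-X_1N^\top V^\top.$$
If $\nu$ is orthogonal to both ranges, then $W\nu$ lies in both, so $W\nu=0$ and $Y_0^\top\nu=0$. Thus $Y_0=US+V\Theta$ for some $S$ and $\Theta$.

For $z,z'\in\ker V^\top$,
$$0=z^\top Wz'=(U^\top z)^\top(S-S^\top)(U^\top z').$$
Since $U^\top$ maps $\ker V^\top$ onto $\mathbb R^d$, the matrix $S$ is symmetric. ∎

### A.2 Proof of Proposition 2

A critical point is an extremal. The derivative of $A\mapsto F$ is
$$\tilde A\mapsto\int_0^1V^\top\phi_1\phi_t^{-1}\tilde A_tX_t\,dt,$$
which is onto because the outer factors have full rank. By the Lagrange multiplier rule, a least-norm network is also an extremal.

**Stability:** There is a unit vector $\nu$ annihilated by $U^\top$, $V^\top$ and $Y_0^\top$. Under the first hypothesis this follows from (7). Under the second it follows from $\operatorname{rank}Y_0\le\min(d,m)$. By (5),
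$$A_t\nu=A_t^\top\nu=0,\qquad \nu^\top X_t=0.$$

A component of $z$ along $\nu$ only increases the left side of (4), so assume $z_t\perp\nu$. Put $w=\dot z+A^\top z$ and $u=Az$. Both are orthogonal to $\nu$. Direct substitution shows that the weights
$$A^h=A+h(\nu w^\top+u\nu^\top)-h^2uz^\top$$
have the state $X^h=(I+h\nu z^\top)X$. This state starts at $U$ and has the same end-to-end matrix as $A$. Moreover,
$$\|A_t^h\|^2=\|A_t\|^2+h^2(|w_t|^2-|u_t|^2)+h^4|u_t|^2|z_t|^2.$$
At a second-order critical point or a least-norm network, the integral of the $h^2$ coefficient is nonnegative. This is (4).

**Bounds (i) and (ii):** For $z_t=e^{tW}\zeta_t$ with $\zeta_0=0$, inequality (4) becomes
$$\int_0^1|\dot\zeta+C\zeta|^2dt\ge\int_0^1|C\zeta|^2dt.$$
The choice $\zeta_t=tx$ gives $|x|^2+x^\top Cx\ge0$. Hence $\|e^{-tC}\|_2\le e^t$ and $\|e^{-tB}\|_2\le e^t$, and (i) follows.

Next take $\zeta_t=te^{-t}e^{-tC}x$. Then
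$$|\dot\zeta_t+C\zeta_t|\le(1-t)|x|,\qquad |C\zeta_t|\ge te^{-1}|e^{-C}Cx|.$$
Thus $\|e^{-C}C\|_2\le e$. Since $VNU^\top=\phi_1^{-\top}C=e^We^{-C}C$, this proves (ii).

**Bound (iii):** The equation for $\dot A$ gives
$$|\dot z+A^\top z|^2-|Az|^2=|\dot z|^2-\dot z^\top Wz+\frac d{dt}(z^\top Az).\tag{10}$$
Given unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^m$, choose $z_t$ in the range of $[U\ V]$ with
$$U^\top z_t=\sin(\pi t/2)\,u,\qquad V^\top z_t=-\cos(\pi t/2)\,v.$$
The boundary terms from (10) vanish, because $A_0z_0=0$ and $z_1^\top A_1=0$.

The Gram matrix of $[U\ V]$ is at least $(1-\varepsilon)I$, so $|\dot z|^2\le\pi^2/(4(1-\varepsilon))$. Since $W=V\Theta U^\top-U\Theta^\top V^\top$, one has $\dot z^\top Wz=\frac\pi2v^\top\Theta u$. Now (4) gives (iii). ∎

### A.3 A positivity lemma

The matrix $W\coth W$ is defined by the power series of $x\coth x$, whose radius of convergence is $\pi$.

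**Lemma 1.** There are absolute constants $\varepsilon_0\in(0,1)$ and $\kappa>0$ such that, for $\varepsilon\le\varepsilon_0$, every stable extremal satisfies:

(i) $\|W\|_2\le2$, and each eigenvalue of $B$ has real part at least $-1/4$;

(ii) $M:=C+C^\top+W\coth W+\frac1{24}e^{-W}\Pi e^W-\frac1{12}\Pi\succeq\kappa I$;

(iii) $\|C\|_2\le5\log(e+\|F\|_2)$.

*Proof.* In this proof, $O(\varepsilon)$ denotes a term whose spectral norm is at most an absolute constant times $\varepsilon$. The constant $\varepsilon_0$ is decreased finitely many times.

Put $H=(\Theta^\top\Theta)^{1/2}$. By Proposition 2(iii), one may assume $\|H\|_2\le1.58$. The matrix
$$\hat V=(I-\Pi)V(I-V^\top\Pi V)^{-1/2}=V+O(\varepsilon)$$
has orthonormal columns that are orthogonal to those of $U$. Let
$$\hat W=\hat V\Theta U^\top-U\Theta^\top\hat V^\top=W+O(\varepsilon).$$
Both $W$ and $\hat W$ have spectral norm at most $2$. By the power series, replacing $W$ with $\hat W$ changes $e^{\pm W}$ and $W\coth W$ by $O(\varepsilon)$.

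Each positive singular value $\theta$ of $\Theta$, with singular vectors $u,v$, gives a plane with orthonormal basis $(Uu,\hat Vv)$. On this plane $e^{\hat W}$ is rotation by $\theta$. Consequently
$$U^\top e^{\hat W}U=\cos H,\qquad U^\top e^{\hat W}\hat V\Theta=-H\sin H.\tag{11}$$

**A lower bound for $S$:** The matrix $S$ can be arbitrarily large, so the perturbation argument is applied to its resolvent. By (7), $B=S+O(\varepsilon)$. Proposition 2(i) then gives $S\succeq-\frac32I$. Hence $(S+2I)^{-1}$ and $S(S+2I)^{-1}$ have spectral norm at most $3$.

By (6), the bounded matrix $e^W(US+V\Theta)(S+2I)^{-1}$ has its columns in the range of $V$. Multiplying it by $U^\top$ therefore gives $O(\varepsilon)$. With (11),
$$\big((\cos H)S-H\sin H\big)(S+2I)^{-1}=O(\varepsilon).$$
The function $2\cos\theta+\theta\sin\theta$ exceeds $1$ on $[0,1.58]$. The last equation thus rearranges to
$$(S+2I)^{-1}=(2\cos H+H\sin H)^{-1}\cos H+O(\varepsilon).$$

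Define a continuous function by $\alpha(\theta)=\min(\theta\tan\theta,100)$ for $\theta<\pi/2$, and $\alpha(\theta)=100$ otherwise. Then, with $c$ an absolute constant,
$$0\prec(S+2I)^{-1}\preceq(2I+\alpha(H))^{-1}+c\varepsilon I.$$
Inversion reverses the order of positive definite matrices, so
$$S\succeq\alpha(H)-102^2c\,\varepsilon I.\tag{12}$$
Since $\alpha\ge0$ and $B=S+O(\varepsilon)$, this completes (i).

**Proof of (ii):** Let $\hat M$ be obtained from $M$ by replacing $V$ with $\hat V$ and $S$ with $\alpha(H)$. By (12), $M\succeq\hat M-O(\varepsilon)$.

On the orthogonal complement of the planes, $\hat M=I-\frac1{24}\Pi$. On the plane with angle $\theta$, it equals
$$\begin{bmatrix}2\alpha+\theta\cot\theta-\frac1{12}&\theta\\ \theta&\theta\cot\theta\end{bmatrix}+\frac1{24}\begin{bmatrix}\cos\theta\\-\sin\theta\end{bmatrix}\begin{bmatrix}\cos\theta\\-\sin\theta\end{bmatrix}^{\!\top}.\tag{13}$$
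This matrix extends continuously to $[0,1.58]$. There are two cases.

- If $\alpha=\theta\tan\theta$, the lower right entry of the first matrix is positive. Its Schur complement is $\theta(\tan\theta+\cot\theta)-\frac1{12}\ge\frac{11}{12}$.
- If $\alpha=100$, the diagonal entries of (13) are at least $199$ and $1/48$. The off-diagonal entries have absolute value at most $2$.

In both cases (13) is positive definite. By compactness, $\hat M\succeq2\kappa I$ for an absolute constant $\kappa>0$. Decreasing $\varepsilon_0$ gives (ii).

**Proof of (iii):** Put $s=\|S\|_2$, so that $\|L\|_2=\|C\|_2\le s+2$. If $s\le2$, the claim holds. Otherwise $s$ is the largest eigenvalue of $S$, and
$$\|e^B-e^S\|_2\le e^s\big(e^{\|B-S\|_2}-1\big).$$
For small $\varepsilon_0$, this gives $\|Be^B\|_2\ge\frac12se^s$. By (6), $\|Be^B\|_2\le2s\|F\|_2$. Hence $s\le\log(4\|F\|_2)$, which proves (iii). ∎

### A.4 Proof of Proposition 3

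The symbols $C,W,B,L,M$ refer to $A$, and $X'_t$ is the state of $A'$.

**Splitting the cost:** Fix an orthonormal basis of $\mathbb C^d$ in which $B$ is upper triangular. Denote its diagonal entries by $\beta_j$, and put $a_j=\operatorname{Re}\beta_j$. Gram–Schmidt in this basis, followed by a change of phases, gives a smooth factorization
$$X'_t=U_tG_t,\qquad (G_t)_{jj}=e^{t\beta_j+s_j(t)}.$$
Here $U_t$ has orthonormal columns, $G_t$ is upper triangular, and the $s_j$ are real. Initially $U_0=U$, $G_0=I$ and $s(0)=0$. Proposition 2(i), applied to $A'$, gives
$$\|G_t^{-1}\|_2\le e^t.\tag{14}$$

Let $K_t$ be the horizontal lift of $U_t$ to the unitary group (cf. [10]):
$$\dot K_t=(\dot U_tU_t^*-U_t\dot U_t^*-U_tU_t^*\dot U_tU_t^*)K_t,\qquad K_0=I.$$
Then $K_t$ is unitary and $K_tU=U_t$. The skew-Hermitian matrix $\omega=K^*\dot K$ satisfies $(I-\Pi)\omega(I-\Pi)=0$. Put
$$b=\dot GG^{-1},\qquad E=U^\top\omega U+b-b^*.$$

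An extremal vanishes on the orthogonal complement of the range of its state. Therefore
$$\|A'_t\|^2=\|A'_tU_t\|^2=\|(I-\Pi)\omega U\|^2+\|U^\top\omega U+b\|^2.$$
Separating $b$ into its Hermitian and skew-Hermitian parts gives
$$\|A'_t\|^2=\tfrac12\|\omega\|^2+\operatorname{Re}\operatorname{tr}(b^2)+\tfrac12\|E\|^2.$$

The same identity holds for $A$, with $(\omega,b,E)=(W,B,0)$. The matrix $b$ is triangular with diagonal entries $\beta_j+\dot s_j$. Writing $s_j$ for $s_j(1)$, subtraction gives
$$\|A'\|_{L^2}^2-\|A\|_{L^2}^2=\tfrac12\int_0^1(\|\omega\|^2-\|W\|^2)\,dt+2\sum_ja_js_j+\int_0^1\big(|\dot s|^2+\tfrac12\|E\|^2\big)\,dt.\tag{15}$$

**The terminal condition:** Let $D_t=K_t-e^{tW}$ and $\Delta=e^{-W}D_1$. Since $I+\Delta$ is unitary,
$$\Delta+\Delta^*=-\Delta\Delta^*=-\Delta^*\Delta.\tag{16}$$
By (6),
$$\langle C,I+\Delta\rangle=\langle VLU^\top,K_1\rangle=\operatorname{Re}\operatorname{tr}(L^\top F'G_1^{-1}).$$
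Again by (6), and by triangularity, $\operatorname{Re}\operatorname{tr}(L^\top FG_1^{-1})=\sum_ja_je^{-s_j}$. Also $\operatorname{tr}C=\sum_ja_j$ and $e^{-B}L^\top=N^\top$. Therefore
$$\langle C,\Delta\rangle=\sum_ja_j(e^{-s_j}-1)+\langle N,F'-F\rangle+\eta,$$
where
$$\eta=\operatorname{Re}\operatorname{tr}\big(L^\top(F'-F)(G_1^{-1}-e^{-B})\big).$$

Define
$$\Gamma=\int_0^1(\|\omega\|^2-\|W\|^2)\,dt-4\langle C,\Delta\rangle.$$
Then (15) becomes
$$\begin{aligned}\|A'\|_{L^2}^2-\|A\|_{L^2}^2-2\langle N,F'-F\rangle={}&\tfrac12\Gamma+\int_0^1\big(|\dot s|^2+\tfrac12\|E\|^2\big)\,dt\\&+2\sum_ja_j(e^{-s_j}-1+s_j)+2\eta.\end{aligned}\tag{17}$$
For use below, (16) gives
$$4\langle C,\Delta\rangle=2\langle W,\Delta\rangle-\langle\Delta,(C+C^\top)\Delta\rangle.\tag{18}$$

**The rotation cost controls the endpoint:** Let $g(x)=\arccos^2x$. For $0<\theta<\pi$,
$$g'(\cos\theta)=-\frac{2\theta}{\sin\theta},\qquad g''(\cos\theta)=\frac{2(\sin\theta-\theta\cos\theta)}{\sin^3\theta}\ge\frac23.$$
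The inequality follows by integrating $t\sin t\ge\sin^2t\cos t$ over $[0,\theta]$.

Let $P$ and $P'$ be the Hermitian parts of $e^W$ and $K_1$. Apply the scalar inequality $g(y)\ge g(x)+g'(x)(y-x)+\frac13(y-x)^2$ to each pair of eigenvalues of $P$ and $P'$. Weight each pair by the squared modulus of the inner product of the eigenvectors, and sum. The result is Klein's inequality:
$$\operatorname{tr}g(P')\ge\operatorname{tr}g(P)+\operatorname{tr}\big(g'(P)(P'-P)\big)+\tfrac13\|P'-P\|^2.$$

Geodesics through $I$ in the unitary group are one-parameter subgroups. The squared distance from $I$ to $K_1$ is therefore $\operatorname{tr}g(P')$, and it is at most $\int_0^1\|\omega\|^2dt$. Since $\|W\|_2<\pi$,
$$\operatorname{tr}g(P)=\|W\|^2,\qquad g'(P)e^W=-2(W\coth W+W).$$
Using (16), it follows that
$$\int_0^1(\|\omega\|^2-\|W\|^2)\,dt\ge2\langle W,\Delta\rangle+\langle\Delta,(W\coth W)\Delta\rangle+\tfrac1{12}\|e^W\Delta+\Delta^*e^{-W}\|^2.$$

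By (16), $\|\Pi\Delta^*\|=\|\Pi\Delta\|$. Multiplying by $\Pi$ and using $|x+y|^2\ge\frac12|x|^2-|y|^2$ gives
$$\|e^W\Delta+\Delta^*e^{-W}\|^2\ge\tfrac12\|\Pi e^W\Delta\|^2-\|\Pi\Delta\|^2.$$
Together with (18) and Lemma 1(ii), this yields
$$\Gamma\ge\langle\Delta,M\Delta\rangle\ge\kappa\|\Delta\|^2.\tag{19}$$

**The rotation cost controls the path:** Expand $\|\omega\|^2=\|We^{tW}+\dot D\|^2$ and integrate the cross term by parts. Unitarity of $K_t$ gives $2\langle W^2e^{tW},D_t\rangle=\|WD_t\|^2$. With (18),
$$\Gamma=\int_0^1(\|\dot D\|^2-\|WD\|^2)\,dt+\langle\Delta,(C+C^\top)\Delta\rangle.$$
The Poincaré inequality, applied to $D_t-tD_1$, gives
$$\|D\|_{L^2}\le\|\dot D\|_{L^2}/\pi+\|\Delta\|/\sqrt3.$$
Since $\|W\|_2\le2$ and $C+C^\top\succeq-2I$,
$$\Gamma\ge(1-8/\pi^2)\|\dot D\|_{L^2}^2-5\|\Delta\|^2.$$
By (19), both $\|\dot D\|_{L^2}^2$ and $\|D\|_{L^2}^2$ are thus at most an absolute constant times $\Gamma$. The same holds for $\|\omega-W\|_{L^2}^2$, because $\|\omega-W\|=\|\dot D-DW\|$.

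**The remaining terms:** In (17), a summand with $a_j\ge0$ is nonnegative. If $a_j<0$, then $a_j\ge-\frac14$ by Lemma 1(i), and $s_j\ge-1$ by (14). Since $e^{-s}-1+s\le s^2$ for $s\ge-1$,
$$2\sum_ja_j(e^{-s_j}-1+s_j)\ge-\tfrac12\int_0^1|\dot s|^2dt.$$

The matrix $b-B$ is triangular with real diagonal $\dot s$, and $U^\top WU=B^\top-B$. Hence
$$\|b-B\|^2=|\dot s|^2+\tfrac12\|E-U^\top(\omega-W)U\|^2.$$
Put $\delta^2=\|\omega-W\|_{L^2}^2+\|b-B\|_{L^2}^2$. The preceding estimates show that the right side of (17) is at least $c\delta^2-2|\eta|$, for an absolute constant $c>0$.

Finally, differentiating $G_t^{-1}e^{(t-1)B}$ gives
$$G_1^{-1}-e^{-B}=-\int_0^1G_t^{-1}(b-B)e^{(t-1)B}\,dt.$$
By (14) and $\|e^{-tB}\|_2\le e^t$, this matrix has Frobenius norm at most $e\delta$. Thus
$$2|\eta|\le2e\|C\|_2\|F'-F\|\,\delta\le\frac c2\delta^2+\frac{2e^2}c\|C\|_2^2\|F'-F\|^2.$$
With Lemma 1(iii), this proves (9) whenever $\delta>0$. If $\delta=0$, then $X'=X$ and $A'=\dot X'X'^+=A$, which was excluded. ∎

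### A.5 Proof of Theorem 2

(i) Consider a stable extremal. Here $\hat V=V$ and $B=S$. Multiplying the first equation of (6) by $U^\top$ and using (11) gives
$$(\cos H)S=H\sin H.$$
By Proposition 2(iii), the eigenvalues of $H$ lie in $[0,\pi/2]$. The equation excludes $\pi/2$. Hence $S=H\tan H$.

Write $\Theta=\sum_j\theta_jv_ju_j^\top$. Evaluating (5) and (6) on each plane gives the stated formula for $A_t$, together with
$$F=\sum_jr(\theta_j)v_ju_j^\top,\qquad N=\sum_j\theta_j\sec\theta_j\,e^{-\theta_j\tan\theta_j}\,v_ju_j^\top,\qquad \|A_t\|^2=\sum_j\theta_j^2\sec^2\theta_j.$$
Since $r'(\theta)=e^{\theta\tan\theta}\sec\theta\,(1+\theta\tan\theta)>0$, the matrix $F$ determines $\Theta$. This proves (i).

(ii) Differentiation gives
$$\rho'(r(\theta))=\theta\sec\theta\,e^{-\theta\tan\theta},\qquad \rho''(r(\theta))=e^{-2\theta\tan\theta}\,\frac{1-\theta^2\sec^2\theta}{1+\theta\tan\theta}.$$
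In particular, $\min\rho''=-1/\lambda_*$.

By [17], if $f$ is even, convex and differentiable, then $F\mapsto\sum_jf(\sigma_j(F))$ is convex and differentiable, with gradient $\sum_jf'(\sigma_j)v_ju_j^\top$. Apply this to $f(r)=\frac12r^2+\lambda_*\rho(r)$. It follows that $N=\nabla\Phi(F)$, and that $\ell+\lambda\Phi$ is strongly convex for $\lambda<\lambda_*\lambda_{\min}(\Sigma)$.

At a second-order critical point, $\nabla\ell(F)+\lambda\nabla\Phi(F)=0$. This determines $F$, and hence $A=A^F$. A global minimizer exists, so it is this point.

(iii) Let $\psi(F)=\frac12\operatorname{tr}(F\Sigma F^\top)+\lambda\Phi(F)$. Take unit vectors $v$ and $u$, with $u$ an eigenvector for $\lambda_{\min}(\Sigma)$. Then $\psi$ is not convex along the line $F=rvu^\top$.

Since $\psi$ is continuous and grows superlinearly, its convex envelope at any point is attained by a finite convex combination of values of $\psi$. Choose a point where the envelope lies strictly below $\psi$. A supporting affine function of the envelope at that point touches $\psi$ at two or more points. Write its slope as $R\Sigma$. For this $R$, the function $\ell+\lambda\Phi$ has at least two global minimizers. By (i), so does $\mathsf J$. ∎

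### A.6 Convergence of the learning algorithm (Theorem 3)

The argument combines the convergence method of [20] with the saddle avoidance method of [16, 19].

The functional $\mathsf J$ is analytic on $L^2$, by the Peano–Baker series for $\phi_1$. Write $\nabla\mathsf J=\lambda(A-\mathcal G(A))$, where $\mathcal G(A)_t=Y_tX_t^\top$. By Gronwall's inequality, $\mathcal G$ maps bounded sets of $L^2$ to bounded sets of $H^1$, and so does its derivative at any point. Thus $\mathcal G$ is compact, and the Hessian is $\lambda I$ minus a compact operator.

**Convergence:** The cost decreases along the flow, so every trajectory is bounded and exists for all $\tau\ge0$. It satisfies
$$A(\tau)=e^{-\lambda\tau}A(0)+\lambda\int_0^\tau e^{-\lambda(\tau-\sigma)}\mathcal G(A(\sigma))\,d\sigma.$$
The integral term lies in the closed convex hull of a fixed compact set. The trajectory is therefore precompact, and it accumulates at a critical point $\bar A$.

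For an analytic functional whose Hessian is Fredholm of index zero, the Łojasiewicz–Simon inequality [11] states that
$$\|\nabla\mathsf J[A]\|_{L^2}\ge c\,|\mathsf J[A]-\mathsf J[\bar A]|^\vartheta$$
near $\bar A$, for some $c>0$ and $\vartheta\in[\frac12,1)$. It bounds the length of the trajectory near $\bar A$ by a constant times $(\mathsf J-\mathsf J[\bar A])^{1-\vartheta}$. So the trajectory converges to $\bar A$.

**Avoidance of saddles:** The time-one map of the flow is a local $C^1$ diffeomorphism. At a critical point whose Hessian has a negative eigenvalue, its derivative has a nonzero finite-dimensional expanding subspace.

The center-stable manifold theorem [21, Theorem III.7] gives a neighborhood of such a point and a $C^1$ submanifold of positive codimension. This submanifold contains every point whose forward orbit stays in the neighborhood. By separability, countably many of these neighborhoods cover all such critical points. Taking preimages, the initial conditions that converge to one of them lie in a countable union of sets $\{f=0\}$, where $f$ is a locally defined $C^1$ function with $df\ne0$.

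The Cameron–Martin space of a Gaussian measure with full support is dense. Locally, some direction in this space is therefore transverse to $\{f=0\}$, and each line in that direction meets the set at most once. The conditional measures on these lines are non-degenerate Gaussians [4], so the set is null.

Almost surely, then, the limit is a second-order critical point. By Theorem 1(ii) or Theorem 2(ii), it is the global minimizer. ∎

### A.7 Verification of Example 2

Take the range of $U$ to be the plane of the first two coordinates, and let $Q(\varphi)$ denote rotation by $\varphi$. Then $F=Q(6)e^B$. The weights $A$ are an extremal with multiplier $N=F^{-\top}B^\top$, so they are critical for $R=F+\lambda N$.

The matrix $e^{-25}F$ has determinant $1$ and trace $2\cos6+6\sin6\in(0,1)$. Its eigenvalues are non-real, and so are those of $R$ for small $\lambda$.

**The point is not a global minimum:** Write the polar decomposition as $e^{-25}F=e^{W_0}e^{S_0}$, with $W_0$ skew-symmetric and $S_0$ symmetric and traceless. One may take
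$$\|W_0\|^2\le2\pi^2,\qquad \|S_0\|^2=2\log^2(3+\sqrt{10})<7.$$
The path $Ue^{25t}e^{tW_0}e^{tS_0}$ realizes $F$ with squared norm $1250+\|W_0\|^2+\|S_0\|^2<1277$. In contrast, $\|A\|_{L^2}^2=1286$.

**The point is a strict local minimum:** The Hessian of $\mathsf J$ is $\lambda\mathcal Q+\|dF\|^2$, where $\mathcal Q$ is the Hessian of $\frac12\|A\|_{L^2}^2-\langle N,F\rangle$. The form $\mathcal Q$ does not depend on $\lambda$, and it is the identity minus a compact form.

It suffices to show that $\mathcal Q>0$ on the nonzero elements of $\ker dF$. Indeed, if coercivity failed for arbitrarily small $\lambda$, there would be unit vectors $\tilde A_k$ with $\mathcal Q(\tilde A_k)+k\|dF(\tilde A_k)\|^2\le1/k$. By compactness, a weak limit point would be a nonzero element of $\ker dF$ with $\mathcal Q\le0$.

Use the decomposition
$$\|A_t\|^2=\|\dot X_tX_t^+\|^2+\|A_t(I-X_tX_t^+)\|^2.$$
The second term vanishes at $A$. Its second variation is nonnegative, and it is positive for a nonzero variation with $\delta X=0$. It remains to treat $\int_0^1\|\dot XX^+\|^2dt$ for $\delta X\ne0$ with $\delta X_0=0$ and $U^\top\delta X_1=0$. By reflection symmetry, its second variation splits into a planar part and one part for each further row of $X$.

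In the plane, write $X=Q(\varphi)G$ with $G$ upper triangular, and put $b=\dot GG^{-1}$. The integrand is
$$\dot\varphi^2+b_{11}^2+b_{22}^2+(b_{12}-\dot\varphi)^2.$$
Here $b_{jj}=\frac d{dt}\log G_{jj}$, and the last term vanishes on the reference path. With fixed endpoints, the second variation is therefore the integral of a sum of four squares. It vanishes only for the zero variation.

Write a further row as $z_t^\top X_t$, with $z_t$ in the plane and $z_0=0$. Its contribution is the integral of (10). Substitute $z_t=e^{tW/2}u_t$ and use $C+C^\top\succeq44\,\Pi$. The contribution is then at least
$$\int_0^1(|\dot u|^2-9|u|^2)\,dt+22|u_1|^2=\int_0^1|\dot u-3\cot(3t)\,u|^2dt+(22+3\cot3)|u_1|^2.$$
Since $3\cot3>-21.1$, this is positive unless $u=0$. ∎
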